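# Blind Inversion of Nonlinear Sensors with Memory Using Alternating-Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden signal on a compact connected $d$-dimensional manifold drives several sensors, each an unknown smooth dynamical system with a compact state space and a nondegenerate readout. We show that, for almost every small perturbation of the dynamics, the noiseless scalar readings of $d+2$ sensors determine the instantaneous value of the signal up to a bilipschitz change of coordinates. We assume that the joint process is stationary and totally ergodic, and that the signal has a positive Lipschitz density given the past. The sensors need not be stable or invertible, and no independence is assumed. The signal is recovered from a single recording by alternating-diffusion on staggered delay windows; the convergence is asymptotic, without a rate. Sensor-specific inputs are allowed, at the cost of one additional channel per dimension. For generic sensors of finite memory, $d+1$ scalar channels suffice.

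**Keywords:** *Common Variable, Alternating-Diffusion, Delay Embedding, Blind Deconvolution.*

## 1 Introduction

A physical sensor has internal dynamics, so its reading mixes the present value of a signal with the signal's history. When several unknown sensors respond to one source, we would like to remove both their individual effects and their memory.

Lederman and Talmon [1] introduced alternating-diffusion to extract the variable shared by several sensors. In their model the sensors are memoryless and bilipschitz, and the sensor-specific variables are conditionally independent. Later analysis [2], and identifiability results for multi-view representations [3, 4], also assume that each view determines the shared variable. A scalar sensor with memory generally does not.

Delay embedding [5, 6] reconstructs the state of an autonomous system. Its extensions to randomly forced systems treat the input sequence as a parameter [7], or use multivariate readings [8], and do not isolate an unknown input. Sauer [9] proposed reconstructing a shared deterministic driver from recurrences of its responses; see [10, 11, 12] for related algorithms.

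For an unknown random source, the classical result is linear: two finite impulse response channels without common zeros determine a sufficiently rich input up to scale [13]. The input can be found by intersecting the row spaces of shifted data matrices [14], which is the closest precursor of our method. The nonlinear extensions known to us impose a structure on the channels, such as the Volterra or Wiener form [15, 16].

The main contribution of this paper is a blind inversion theorem for generic smooth state-space sensors, under the assumptions of Section 1.1 (Theorem 9). We construct delay windows whose common variable is exactly one sample of the source. We then show that alternating-diffusion on these windows recovers a metric that is bilipschitz equivalent to the metric of the source. Theorem 11 treats finite memory and gives a general nonlinear counterpart of the two-channel theorem.

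Our use of polynomial perturbations follows [6], and the use of almost everywhere injectivity follows [17]. The passage from controllability to densities and periodicity adapts ideas from Markov chain theory [18, Ch. 7].

Section 2 collects the tools, Section 3 describes the algorithm, and Section 4 contains the proofs. Section 5 discusses the use of the algorithm, and Section 6 concludes.

### 1.1 Problem formulation

The source $x_t$, $t\in\mathbb Z$, takes values in $\mathcal X$. Sensor $i\in\{1,\dots,m\}$ has a state $y_t^i\in\mathcal Y_i$ and a sensor-specific input $z_t^i\in\mathcal Z_i$. These spaces are compact smooth submanifolds of Euclidean spaces, possibly with boundary, of dimensions $d\ge1$, $p_i$ and $q_i$, respectively. The spaces $\mathcal X$ and $\mathcal Z_i$ are connected, and $\mathcal Z_i$ may be a point. The sensors obey

$$y^i_{t+1}=g_i(x_t,z^i_t,y^i_t),\qquad s^i_t=h_i(y^i_t)\in\mathbb R^{\ell_i},\tag{1}$$

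where $g_i$ and $h_i$ are smooth and $g_i$ takes values in the interior of $\mathcal Y_i$. Only the readings $s_t^i$ are observable.

Omitting the sensor index denotes the tuple over all sensors. We put $u_t=(x_t,z_t)\in\mathcal U$ and $p=\sum_i p_i$, and write (1) as $y_{t+1}=G(u_t,y_t)$, $s_t=h(y_t)$. We make three assumptions.

**(A1) Readouts.** The points at which $h_i$ is not a submersion lie in countably many hypersurfaces. For a scalar sensor, any Morse function qualifies.

**(A2) Channels.** The numbers $e_i=\ell_i-q_i$ satisfy $e_i\ge1$ and $\sum_{j\ne i}e_j>d$ for every $i$.

**(A3) Excitation.** The process $(u_t,y_t)$ is stationary and ergodic. Given $\mathcal F_t=\sigma(u_{t'-1},y_{t'}:t'\le t)$, the input $u_t$ has an everywhere positive density $\gamma_t$ on $\mathcal U$, which is Lipschitz with a deterministic constant.

In the absence of sensor-specific inputs, (A2) holds for $d+2$ scalar sensors, and also for two sensors with $d+1$ channels each. Assumption (A3) permits long memory in the source and dependence among the inputs. If the input is a Markov chain with a positive smooth transition density, then a solution satisfying (A3) exists, because a Feller chain on a compact space has an ergodic stationary law.

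Fix an integer $N\ge p$. Let $R_i$ be the nearest-point retraction onto $\mathcal Y_i$, defined near the image of $g_i$. We perturb the dynamics to

$$g_i^c=R_i\circ(g_i+c_i),\tag{2}$$

where $c_i$ is a polynomial map of degree at most $2(N+1)^2$ in the ambient coordinates of $(x,z^i,y^i)$. The coefficient vector $c$ ranges over a sufficiently small open ball, equipped with Lebesgue measure. The perturbation neither couples the sensors nor changes their readouts. We usually omit the superscript $c$.

Our goal is to parametrize the samples $x_t$ from the readings alone, for almost every $c$.

### 1.2 Illustrative toy problem

A random voltage $x_t\in[0,1]$ feeds three nonlinear circuits. Each circuit has two internal variables, of which one is recorded. Here $d=1$, and we take $N=6$.

Seven consecutive readings of one circuit depend on eight hidden numbers: two initial values and six voltages. The corresponding fourteen readings of two circuits depend on only ten hidden numbers, and generically determine them almost surely. Consider four windows.

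| Circuits | Reading times | Voltages determined |
|---|---|---|
| 1, 2, 3 | $t-5,\dots,t+1$ | $x_{t-5},\dots,x_t$ |
| 2, 3 | $t,\dots,t+6$ | $x_t,\dots,x_{t+5}$ |
| 1, 3 | $t,\dots,t+6$ | $x_t,\dots,x_{t+5}$ |
| 1, 2 | $t,\dots,t+6$ | $x_t,\dots,x_{t+5}$ |

Every circuit is missing from some row, and only $x_t$ appears in all the rows. This suggests treating the rows as four sensors in the sense of [1].

The table is not a proof. All the internal states are driven by the same past voltages, so they are strongly dependent and could share more than $x_t$. We will show that generically they share at most a finite periodic phase.

## 2 Preliminaries

### 2.1 Notation

Null sets in manifolds refer to Riemannian volume. Smooth maps are extended slightly past boundaries when needed. A point is *simple* for a map if no other point of the domain has the same image. It is *clean* if it is simple and the derivative there is injective. A stationary process is *totally ergodic* if every positive power of the shift is ergodic.

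Let $G_\tau(y_0,u_0,\dots,u_{\tau-1})=y_\tau$ denote the endpoint map, and let $H_w(u)=h(G(u,w))$. For a set $I$ of sensors, the *window map* is

$$\Phi^I_\tau:\ \big(y_0^I,(x_t,z_t^I)_{0\le t<\tau}\big)\longmapsto(s_0^I,\dots,s_\tau^I).\tag{3}$$

We omit $I$ when it contains all the sensors.

### 2.2 Transversality

**Lemma 1.** *Let $E(\zeta,c)=0$ be a smooth system of equations, with $\zeta$ in a $b$-dimensional manifold and $c$ in another manifold. Let $\Sigma$ be a set of solutions at which $\partial_cE$ has rank at least $b'$. For almost every $c$, the set $\{\zeta:(\zeta,c)\in\Sigma\}$ is covered by countably many submanifolds of dimension $b-b'$. It is empty if $b'>b$.*

*Proof.* Near each point of $\Sigma$, select $b'$ equations with independent derivatives in $c$. Their zero set is a manifold. Apply Sard's theorem to its projection onto the $c$ variable, and cover $\Sigma$ by countably many such neighborhoods. □

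We call $b'-b$ the *excess*. The lemma is local, so equations and tangent vectors may be written in charts. Ranks will be computed from the following fact.

**(J)** At up to $(N+1)^2$ distinct points, the values and first derivatives of $g_i^c$ can be varied arbitrarily and independently, to first order, by varying $c_i$.

To see this, take a Lagrange polynomial that equals one at a chosen point and zero at the others. Its square, multiplied by an affine map, has any prescribed 1-jet at the chosen point and zero 1-jet at the others. Since $R_i$ is a submersion, (J) follows.

### 2.3 Kernels and projections

We use the Matérn kernel

$$\kappa(s,s')=(1+\|s-s'\|)e^{-\|s-s'\|}.\tag{4}$$

On $\mathbb R^D$, its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $(D+3)/2$, and so contains $C_c^\infty$. The feature map $F(s)=\kappa(s,\cdot)$ is bounded and 1-Lipschitz.

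We also use Halperin's theorem [19]: if $Q_0,\dots,Q_m$ are orthogonal projections in a Hilbert space, then $(Q_0\cdots Q_m)^k$ converges strongly to the orthogonal projection onto the intersection of their ranges.

## 3 Algorithm

### 3.1 Description of the algorithm

**Algorithm 1** (Alternating-diffusion on staggered windows)

**Input:** the readings, a window length $N$, a scale $\varepsilon$, a number of rounds $k$, and a stride $r$.

**Output:** distances $\delta(t,t')$ between the times in $\mathcal T=\{r,2r,\dots,nr\}$.

1. For $t\in\mathcal T$, form $m+1$ views:
$$W_t^{(0)}=(s_{t+1-N},\dots,s_{t+1}),\qquad W_t^{(i)}=(s_t^j,\dots,s_{t+N}^j)_{j\ne i}\quad(1\le i\le m).\tag{5}$$

2. For each view, form the column-stochastic matrix
$$\mathbf K^{(i)}_{t't}=\frac{\exp(-\|W^{(i)}_{t'}-W^{(i)}_t\|^2/\varepsilon)}{\sum_{t''\in\mathcal T}\exp(-\|W^{(i)}_{t''}-W^{(i)}_t\|^2/\varepsilon)}.\tag{6}$$

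3. Put $\mathbf K=\mathbf K^{(m)}\cdots\mathbf K^{(0)}$, and let $v_t$ be column $t$ of $\mathbf K^k$.

4. With $\mathbf M_{tt'}=\kappa(W_t^{(0)},W_{t'}^{(0)})$, return
$$\delta(t,t')=\big((v_t-v_{t'})^T\mathbf M(v_t-v_{t'})\big)^{1/2}.\tag{7}$$

### 3.2 Intuitive interpretation

Steps 2–4 are the multi-sensor alternating-diffusion of [1], with a kernel seminorm of the type allowed there. A step in view $0$ keeps the recent past and resamples the future. A step in view $i$ keeps the coming values of the source and resamples the state of sensor $i$. Every step approximately preserves $x_t$. After many rounds, $v_t$ approximates the distribution of the samples that have the same source value as sample $t$.

## 4 Analysis

Assumptions (A1) and (A2) hold throughout Sections 4.1–4.4.

### 4.1 Properties of generic sensors

**Lemma 2** (Windows). *Suppose that $\sum_{i\in I}e_i>d$ and $\tau\in\{N-1,N\}$. For almost every $c$, almost every point is simple for $\Phi_\tau^I$, and the clean points are dense.*

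*Proof.* The pairs $(\theta,c)$ for which $\theta$ is not simple form a $\sigma$-compact set. By Fubini's theorem, we may fix a typical $\theta$ and exclude a null set of $c$.

By (A1), $h_i$ pulls null sets back to null sets. Using Sard's theorem, we may therefore assume that each $s_0^i$ is a regular value of $h_i$. We may also assume that $x_0,\dots,x_{\tau-1}$ are distinct. Write $\xi_t^i=(x_t,z_t^i,y_t^i)$.

Varying $g_i$ at $\xi_t^i$ alone moves $y_{t+1}^i$ arbitrarily and fixes the earlier states. Hence, by (J), the map
$$c\longmapsto(y_t^i)_{i\in I,\ 1\le t\le\tau}$$
is a submersion. Consequently, for almost every $c$ and each $i$, the readings $s_1^i,\dots,s_\tau^i$ are distinct regular values of $h_i$. It suffices to exclude a null set within each fiber of the submersion on which this holds. On such a fiber the trajectory of $\theta$ is fixed.

Suppose that $\theta'\ne\theta$ produces the same readings, and mark its trajectory by primes. Put
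$$J_i=\{0\le t<\tau:\xi_t'^i\ne\xi_t^i\},\qquad J=\bigcap_{i\in I}J_i.$$
There are finitely many such patterns, and some $J_i$ is nonempty. Fix the pattern, and call $i$ *full* if $|J_i|=\tau$. Consider the equations

$$y_{t+1}'^i=g_i^c(\xi_t'^i),\qquad i\in I,\ t\in J_i.\tag{8}$$

The points $\xi_t'^i$, $t\in J_i$, differ from each other and from every $\xi^i_{t'}$. Indeed, a coincidence between different times would give equal readings at the following times. By (J), the system (8) has rank $\sum_i p_i|J_i|$ along the fiber.

We now count the unknowns. The source values contribute $d|J|$, since $x_t'=x_t$ outside $J$. The sensor-specific inputs contribute $\sum_i q_i|J_i|$. Each unknown state of sensor $i$ lies in a fixed regular level set of $h_i$, which has dimension $p_i-\ell_i$. A time $t\notin J_i$ fixes both $y_t'^i$ and $y_{t+1}'^i$. Thus at most $|J_i|$ of the $\tau+1$ states are unknown, unless $i$ is full, in which case there is one more. The excess is therefore at least

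$$\sum_{i\in I}e_i|J_i|-d|J|-\sum_{i\text{ full}}(p_i-\ell_i)\ \ge\ \max_{i\in I}|J_i|-\sum_{i\text{ full}}(p_i-\ell_i).\tag{9}$$

The inequality uses $e_i\ge1$, $|J_i|\ge|J|$ and $\sum_I e_i\ge d+1$.

If no sensor is full, the right side of (9) is positive. Otherwise it is at least $\tau-(p-2)>0$, because $p_i\ge\ell_i$ by (A1) and $\sum_I\ell_i\ge2$. Lemma 1 proves the first claim.

Every nonempty open set contains a nonempty open subset on which $\Phi_\tau^I$ has constant rank. If the derivative were not injective there, the constant rank theorem would show that no interior point of this subset is simple. Hence almost every point of the subset is clean. □

Lemma 2 concerns almost every value of the source. To recover the geometry of $\mathcal X$, we need a statement about every value.

**Lemma 3** (One step). *For almost every $c$, the following holds. For every $a\in\mathcal X$ and every nonempty open $O\subset\mathcal Y$, there are $z\in\mathcal Z$ and a nonempty open $B\subset O$ such that $(a,z)$ is clean for $H_w$ whenever $w\in B$.*

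*Proof.* Fix $z$, and fix $d+1$ states $w$ whose $i$-th components are distinct for every $i$. If $(a,z)$ is not clean for one of the maps $H_w$, then one of three cases occurs.

1. Some $g_i(a,z^i,w^i)$ lies in one of the hypersurfaces of (A1). This is an equation of rank one, with no additional unknown.

2. Case 1 fails, and there is a second preimage $(x',z')$ with $x'\ne a$, or a kernel vector $(\dot x,\dot z)$ with $\dot x\ne0$. This introduces $d+\sum q_i$ unknowns. Vary the value or, respectively, the derivative of each $g_i$ at $(a,z^i,w^i)$. Since $h_i$ is a submersion at the image point, the equations have rank $\sum\ell_i>d+\sum q_i$.

3. Case 1 fails, and there is a second preimage with $x'=a$, or a nonzero kernel vector with $\dot x=0$. Choose $i$ with $z'^i\ne z^i$, respectively $\dot z^i\ne0$. The equations for this sensor have $q_i$ additional unknowns and rank $\ell_i>q_i$.

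In each case the rank exceeds the number of additional unknowns. The equations for different $w$ involve jets at disjoint sets of points, so their ranks add by (J). Their only shared unknown is $a$, which has dimension $d$. Simultaneous failure at all $d+1$ states therefore has positive excess. By Lemma 1, for almost every $c$ it occurs for no $a$.

Apply this argument to one such tuple of states in each member of a countable base of $\mathcal Y$. Finally, cleanness of $(a,z)$ is an open condition on $w$: the immersion property excludes nearby preimages, and compactness of $\mathcal U$ excludes distant ones. □

The next lemma shows that one source can steer all the sensors independently, at least locally.

**Lemma 4** (Joint control). *For almost every $c$:*

*(i) the critical set $\mathcal C$ of $G:\mathcal U\times\mathcal Y\to\mathcal Y$ has Hausdorff codimension at least two;*

*(ii) for every $w\in\mathcal Y$, the map $G_{p+1}(w,\cdot)$ is a submersion at some interior point of $\mathcal U^{p+1}$.*

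*Proof.* (i) At a critical point there is a unit covector $\lambda=(\lambda^i)$ that annihilates the derivative of $G$. Fix $S=\{i:\lambda^i\ne0\}$. Then
$$\lambda^i\partial_yg_i=0\quad(i\in S),\qquad\sum_{i\in S}\lambda^i\partial_xg_i=0.$$
By (J), these equations have rank $d+\sum_Sp_i$, while $\lambda$ contributes $\sum_Sp_i-1$ unknowns. Lemma 1 shows that $\mathcal C$ has codimension at least $d+1$.

(ii) Fix $p+1$ interior input sequences of length $p+1$, with all $(p+1)^2$ source values distinct. If one of them is critical for $G_{p+1}(w,\cdot)$, there are two cases.

In the first case, some $\partial_yg_i$ along the trajectory annihilates a unit vector. This introduces $p_i-1$ unknowns and equations of rank $p_i$.

In the second case, all these derivatives are invertible, and a nonzero covector at the endpoint annihilates the derivative with respect to every $x_t$. Its pullback $\lambda_{t+1}$ to time $t+1$ is nonzero, and
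$$\lambda_{t+1}\,\partial_xG(u_t,y_t)=0,\qquad0\le t\le p.$$
Varying only the $x$-derivatives at time $t$ changes the $t$-th equation and no other. Thus the rank is at least $p+1$, with $p$ additional unknowns.

The variations used in both cases leave all the trajectories fixed, and different sequences use disjoint sets of points. The ranks therefore add. The shared unknown $w$ has dimension $p$, so failure of all $p+1$ sequences has positive excess, and Lemma 1 applies. □

We call $c$ *admissible* if the conclusions of Lemmas 2–4 hold, for all the relevant $I$ and $\tau$. Almost every $c$ is admissible, and this property does not depend on the law of the source.

### 4.2 The hidden common variable

Fix an admissible $c$ and a solution satisfying (A3). Let $\nu$ be the law of $y_0$. By (A3),

$$\operatorname{Law}(y_0,u_0,\dots,u_{\tau-1})\text{ has the same null sets as }\nu\otimes\mathrm{vol}^{\otimes\tau}.\tag{10}$$

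**Lemma 5** (The law of the state). *The measure $\nu$ is equivalent to volume on an open set $O\subset\operatorname{int}\mathcal Y$. This set has a finite number $r$ of connected components, which $y_t$ visits cyclically. If the process is totally ergodic, then $r=1$.*

*Proof.* Let $O$ be the union of all open subsets of $\operatorname{int}\mathcal Y$ on which $\mathrm{vol}\ll\nu$. A countable subcover shows that $\mathrm{vol}\ll\nu$ on $O$.

*The set $O$ is nonempty.* Take $w\in\operatorname{supp}\nu$ and apply Lemma 4(ii). By the implicit function theorem, there is a nonempty open set $B$ such that, for all $w'$ near $w$, the map $G_{p+1}(w',\cdot)$ sends an open set submersively onto $B$. By (10) and stationarity, every subset of $B$ of positive volume has positive $\nu$-measure. Thus $B\subset O$.

*We have $\nu\ll\mathrm{vol}$.* Let $Z$ be a set of zero volume that carries the singular part of $\nu$. By Lemma 4(i), $G^{-1}(Z)$ has zero volume. Hence $y_0\notin Z$ implies $y_1\notin Z$ almost surely. By stationarity and ergodicity, $\nu(Z^c)$ is zero or one. It is positive, because $O\setminus Z$ has positive volume.

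*We have $\nu(O)=1$.* At a point of $(\operatorname{int}\mathcal U\times O)\setminus\mathcal C$, the map $G$ is a submersion. Every set of positive volume close to the image point then has a preimage of positive volume in $\mathcal U\times O$, and so has positive $\nu$-measure. Therefore

$$G\big((\operatorname{int}\mathcal U\times O)\setminus\mathcal C\big)\subset O.\tag{11}$$

Thus $y_0\in O$ implies $y_1\in O$ almost surely, and ergodicity gives $\nu(O)=1$.

*The components form a cycle.* A closed set of Hausdorff codimension at least two does not disconnect a connected manifold. For each component $O'$ of $O$, the set $(\operatorname{int}\mathcal U\times O')\setminus\mathcal C$ is therefore connected, and by (11) it is mapped into one component. The component of $y_t$ thus determines that of $y_{t+1}$.

Every component has positive probability, so recurrence and ergodicity force a single finite cycle. Membership of $y_0$ in a given component is an event of probability $1/r$ that is invariant under the $r$-th power of the shift. This proves the last claim. □

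Fix a component $O_*$, and let $\mathbb P_*$ and $\mathbb E_*$ denote conditioning on $y_0\in O_*$. The $r$-th power of the shift is the first-return map to this event, so it is measure-preserving and ergodic for $\mathbb P_*$. The event belongs to $\mathcal F_0$, so the conditional densities $\gamma_t$, $t\ge0$, are unchanged.

**Theorem 6.** *Under $\mathbb P_*$, a real random variable is almost surely a function of each of the views $W_0^{(0)},\dots,W_0^{(m)}$ if and only if it is almost surely a function of $x_0$.*

*Proof.* Each view is the image of a hidden vector, containing $x_0$, under a map $\Phi_N^I$. By (A2), Lemma 2 applies to this map. By (10) and Lemma 5, the hidden vector has an absolutely continuous law, so it is almost surely simple. An injective Borel map has a Borel inverse on its image. Hence each view determines $x_0$.

Conversely, suppose that $f$ is a function of each view. We may assume that $f$ is bounded. From view $1$ we obtain
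$$f=\tilde f(y_0,u_0,\dots,u_{N-1}),$$
where the law of the argument is equivalent to volume on $O_*\times\mathcal U^N$. For each $i\ge1$, view $i$ shows that $\tilde f$ agrees almost everywhere with a function that does not involve the block
$$(y_0^i,z_0^i,\dots,z_{N-1}^i).$$

Cover $O_*\times(\operatorname{int}\mathcal Z)^N$ by countably many open subsets that are products over these $m$ blocks. For almost every $(x_0,\dots,x_{N-1})$, Fubini's theorem shows that $\tilde f$ is almost everywhere constant on each product. The constants agree on overlaps, and the covered set is connected. Therefore $f=\bar f(x_0,\dots,x_{N-1})$ almost surely, for some $\bar f$.

Finally, view $0$ shows that $f$ is $\mathcal F_1$-measurable. Given $\mathcal F_1$, the vector $(x_1,\dots,x_{N-1})$ has a law equivalent to volume. Hence $\bar f(x_0,\cdot)$ equals $f$ almost everywhere. Averaging over its arguments expresses $f$ as a function of $x_0$. □

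In this argument, an open connected support takes the place of the conditional independence assumed in [1].

### 4.3 The hidden effective sensor

Define $\Psi:\mathcal X\to\mathcal H$ by

$$\Psi(a)=\frac{\mathbb E_*\int_{\mathcal Z}F\big(s_{1-N},\dots,s_0,H_{y_0}(a,z)\big)\,\gamma_0(a,z)\,dz}{\mathbb E_*\int_{\mathcal Z}\gamma_0(a,z)\,dz}.\tag{12}$$

This is a version of $\mathbb E_*[F(W_0^{(0)})\mid x_0=a]$. It can be regarded as a memoryless sensor that sees only the source.

**Lemma 7.** *The map $\Psi$ is bilipschitz onto its image.*

*Proof.* By (A3), the numerator and denominator of (12) are Lipschitz in $a$. The denominator is positive on a compact set, so $\Psi$ is Lipschitz.

Fix $a\in\mathcal X$, and take $z$ and $B\subset O_*$ from Lemma 3. The set
$$\{\theta\in O\times(\operatorname{int}\mathcal U)^{N-1}:G_{N-1}(\theta)\in B\}$$
is open, and it is nonempty because $\nu(B)>0$. By Lemma 2, it contains a point $\theta$ that is clean for $\Phi_{N-1}$.

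The point $\theta_*=(\theta,(a,z))$ is then clean for $\Phi_N$. Indeed, its first $N$ readings determine $\theta$, and hence the state $w=G_{N-1}(\theta)$. Its last reading then determines $(a,z)$ through $H_w$. The derivative is block triangular with injective diagonal blocks.

By compactness, all preimages of points close to $\Phi_N(\theta_*)$ are close to $\theta_*$. An immersion has a smooth local left inverse. There is consequently a smooth map $\eta$, defined on a Euclidean neighborhood of $\Phi_N(\theta_*)$, which returns the last source value of every preimage, in the ambient coordinates of $\mathcal X$.

Choose $\chi\in C_c^\infty$, supported in this neighborhood, with $\chi\ge0$ and $\chi(\Phi_N(\theta_*))>0$. Both $\chi$ and the coordinates of $\chi\eta$ belong to $\mathcal H$. The reproducing property and (12) give

$$\langle\chi\eta,\Psi(b)\rangle=b\,\langle\chi,\Psi(b)\rangle\qquad\text{for every }b\in\mathcal X.\tag{13}$$

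Every neighborhood of $\theta$ contains $(y_{1-N},u_{1-N},\dots,u_{-1})$ with positive $\mathbb P_*$-probability, and $\gamma_0$ is positive. Hence $\langle\chi,\Psi(a)\rangle>0$.

Dividing in (13) recovers $b$ as a Lipschitz function of $\Psi(b)$, whenever $\Psi(b)$ is close to $\Psi(a)$. Since $a$ was arbitrary, $\Psi$ is injective and its inverse is locally Lipschitz. The inverse is Lipschitz because $\Psi(\mathcal X)$ is compact. □

We define the *effective distance* by $\rho(a,b)=\|\Psi(a)-\Psi(b)\|_{\mathcal H}$.

### 4.4 Observable diffusion and recovery of the source

Let $\omega=(s_{1-N},\dots,s_N)$, and let $\pi$ be its law under $\mathbb P_*$. This law has compact support, and each view is a coordinate projection $W^{(i)}(\omega)$. For $\mathcal H$-valued functions, define

$$A_\varepsilon^{(i)}f(\omega)=\frac{\int e^{-\|W^{(i)}(\omega)-W^{(i)}(\omega')\|^2/\varepsilon}f(\omega')\,d\pi(\omega')}{\int e^{-\|W^{(i)}(\omega)-W^{(i)}(\omega')\|^2/\varepsilon}\,d\pi(\omega')}.\tag{14}$$

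Let $Q_i$ be conditional expectation given $W^{(i)}$. The views may have self-intersections and degenerate densities, so we use the distribution-free covering argument of kernel regression [20].

**Lemma 8.** *The operators $A_\varepsilon^{(i)}$ are uniformly bounded on $L^1(\pi;\mathcal H)$ and converge strongly to $Q_i$ as $\varepsilon\to0$.*

*Proof.* Since $A_\varepsilon^{(i)}=A_\varepsilon^{(i)}Q_i$, it suffices to consider functions of the view. Let $\mu$ be the law of the view. Tile its ambient space by cubes of diameter $\sqrt\varepsilon$. On a cube $V$, the denominator of (14) is at least $e^{-1}\mu(V)$. For $\alpha\in\{0,1\}$ and every $s'$, it follows that

$$\int\frac{\|s-s'\|^\alpha e^{-\|s-s'\|^2/\varepsilon}}{\int e^{-\|s-s''\|^2/\varepsilon}\,d\mu(s'')}\,d\mu(s)\le e\sum_V\sup_{s\in V}\|s-s'\|^\alpha e^{-\|s-s'\|^2/\varepsilon}\le C\varepsilon^{\alpha/2},$$

where $C$ depends only on the ambient dimension. The case $\alpha=0$ gives the uniform bound. The case $\alpha=1$ gives convergence on Lipschitz functions, which are dense. □

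**Theorem 9** (Blind inversion). *Assume (A1) and (A2), and let $N\ge p$. For almost every perturbation $c$, every solution satisfying (A3) has a finite period $r$, equal to $1$ if the solution is totally ergodic, with the following property. Almost surely, Algorithm 1 with stride $r$ satisfies*

$$\lim_{k\to\infty}\ \lim_{\varepsilon\to0}\ \lim_{n\to\infty}\ \frac1{n^2}\sum_{t,t'\in\mathcal T}\big|\delta(t,t')-\rho(x_t,x_{t'})\big|=0,\tag{15}$$

*where $\rho$ is a metric on $\mathcal X$ that is bilipschitz equivalent to the Euclidean one. If $r>1$, then $\rho$ is one of $r$ such metrics, selected by the phase at time zero.*

*Proof.* Take $c$ admissible, take $r$ from Lemma 5, and condition on the component of $y_0$. Put $f(\omega)=F(W^{(0)}(\omega))$. Let $A_{\varepsilon,n}^{(i)}$ be the operator (14) with $\pi$ replaced by the empirical law of the windows $\omega_t$, $t\in\mathcal T$. On these samples it acts as the transpose of $\mathbf K^{(i)}$. By (7),

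$$\delta(t,t')=\|f_{k,\varepsilon,n}(\omega_t)-f_{k,\varepsilon,n}(\omega_{t'})\|_{\mathcal H},\qquad f_{k,\varepsilon,n}=(A_{\varepsilon,n}^{(0)}\cdots A_{\varepsilon,n}^{(m)})^kf.\tag{16}$$

By the ergodic theorem, the empirical law of $(\omega_t,x_t)$ converges weakly, almost surely. For fixed $\varepsilon$, the Gaussian kernels are continuous and bounded below on the compact support. Thus $A_{\varepsilon,n}^{(i)}\varphi\to A_\varepsilon^{(i)}\varphi$ uniformly for every continuous $\varphi$. All these operators are contractions in the supremum norm, so
$$f_{k,\varepsilon,n}\longrightarrow f_{k,\varepsilon}=(A_\varepsilon^{(0)}\cdots A_\varepsilon^{(m)})^kf\quad\text{uniformly}.$$

The innermost limit in (15) is therefore an expectation over two independent copies of $(\omega,x_0)$. This expectation is $L^1$-continuous in $f_{k,\varepsilon}$, and is at most
$$2\,\mathbb E_*\|f_{k,\varepsilon}(\omega)-\Psi(x_0)\|_{\mathcal H}.$$

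By Lemma 8, $f_{k,\varepsilon}\to(Q_0\cdots Q_m)^kf$ in $L^1$ as $\varepsilon\to0$. By Theorem 6, applied to each coordinate in $\mathcal H$, the intersection of the ranges of the $Q_i$ consists of the functions of $x_0$. Halperin's theorem gives

$$(Q_0\cdots Q_m)^kf\longrightarrow\mathbb E_*[f\mid x_0]=\Psi(x_0)\quad\text{in }L^2.\tag{17}$$

This proves (15). The claim about $\rho$ is Lemma 7. □

**Corollary 10** (Uniqueness of the source). *Consider two systems that satisfy (A1)–(A3), are admissible for the same $N$, and are totally ergodic. Their hidden spaces, dynamics, readouts and input laws may differ. If they produce the same readings in every sensor, then there is a bilipschitz homeomorphism $\phi:\mathcal X\to\mathcal X'$ such that $x_t'=\phi(x_t)$ for all $t$, almost surely.*

*Proof.* The left side of (17) depends only on the readings and their law. Hence $\Psi(x_t)=\Psi'(x_t')$ almost surely for every $t$. Both sources have full support, so $\Psi(\mathcal X)=\Psi'(\mathcal X')$. Take $\phi=\Psi'^{-1}\circ\Psi$ and apply Lemma 7. □

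In particular, no unknown filter or delay remains between the two descriptions of the source.

### 4.5 Sensors with finite memory

For finite memory, separating the windows in time removes the states, and no sensor has to be left out. Suppose that

$$s_t=(g+c)(x_{t-L},\dots,x_t)\in\mathbb R^\ell,\qquad L\ge1,\tag{18}$$

where $g$ is smooth and $c$ is a polynomial map of degree at most $2(N+1)^2$.

**Theorem 11.** *Let $\ell\ge d+1$ and $N\ge dL+2$. For almost every $c$, the following holds for every stationary ergodic source that has a positive, uniformly Lipschitz density given its past. Algorithm 1, with stride $1$ and the two views*

$$W_t^{(0)}=(s_{t+1-N},\dots,s_t),\qquad W_t^{(1)}=(s_{t+L},\dots,s_{t+L+N-1}),\tag{19}$$

*almost surely satisfies (15), with a metric $\rho$ that is bilipschitz equivalent to the Euclidean one. If the source is Markov, one round suffices in place of $k\to\infty$.*

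*Proof.* We first prove the analogue of Lemma 2 for $\tau\in\{N-1,N\}$ consecutive readings. Note that $\tau>dL$. Fix a sequence in $\mathcal X^{\tau+L}$ with distinct entries. Its readings depend on $c$ through a surjective affine map, so they are distinct for almost every $c$. Restrict to a fiber of this map with distinct readings.

Suppose that another sequence has the same readings. Let $b\ge1$ be the number of changed entries, and let $b'$ be the number of changed blocks of $L+1$ consecutive entries. As in Lemma 2, the changed blocks differ from each other and from all the original blocks. The equations therefore have rank $\ell b'$, with $db$ unknowns.

If some block is unchanged, then each changed entry to its left begins a changed block, and each changed entry to its right ends one. These blocks are all different, so $b\le b'$ and $\ell b'>db$. If every block is changed, then
$$\ell b'\ge(d+1)\tau>d(\tau+L)\ge db.$$
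By Lemma 1 and Fubini's theorem, for almost every $c$, almost every sequence is simple. Density of clean sequences follows as before.

Lemma 3 holds for $H_w(x)=(g+c)(w,x)$, $w\in\mathcal X^L$. Only its second case occurs, with $d$ additional unknowns and rank $\ell$. The proof of Lemma 7 then applies, with $w=(x_{-L},\dots,x_{-1})$ as the state, $O=\operatorname{int}\mathcal X^L$, and $s_0=H_w(x_0)$ as the last reading.

At $t=0$, the two views generate, up to null sets,
$$\sigma(x_{1-N-L},\dots,x_0)\quad\text{and}\quad\sigma(x_0,\dots,x_{N+L-1}).$$
The joint law of these entries is equivalent to a product measure, so the intersection of the two $\sigma$-algebras is $\sigma(x_0)$. The proof of Theorem 9 now gives (15).

For a Markov source, the two views are conditionally independent given $x_0$, and each determines $x_0$. Then $Q_0Q_1=\mathbb E[\,\cdot\mid x_0]$, so (17) is an equality for $k=1$. □

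Thus two generic nonlinear channels of finite memory determine a scalar source. For a Markov source, the present, past and future play the roles of the common variable and the two conditionally independent variables of [1].

## 5 Implementation

Algorithm 1 needs an upper bound on the total state dimension and, if the process has a periodic component, the stride $r$. It uses no model of the sensors or the source. In Theorem 11, the lag $L$ can be characterized from the readings. For a larger lag, the views depend on disjoint sets of source values, so the same proof gives a limiting distance of zero. Hence $L$ is the largest lag with a nonzero limit.

The order of the limits in (15) prescribes choosing $k$, then $\varepsilon$, and then $n$. Once $k$ and $\varepsilon$ are fixed, measurement errors bounded by a small $\sigma$ change the entries of (6) by factors $1+O(\sigma/\varepsilon)$, and the features by $O(\sigma)$. By (16), the distances change by $O(\sigma+k\sigma/\varepsilon)$, uniformly in $n$. Any prescribed accuracy therefore tolerates some positive level of measurement error.

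## 6 Conclusions

Under (A1)–(A3), the source of a generic collection of nonlinear dynamical sensors is, at a fixed phase, the common variable of explicit delay windows. Alternating-diffusion recovers it from one recording, up to a bilipschitz map.

Three questions remain open. We have no rate of convergence, and the required sample size may be large. Assumption (A3) excludes deterministic sources, such as those considered in [9]. Finally, we do not know whether $d+1$ scalar sensors suffice for general state-space dynamics, as they do for finite memory.
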